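# Differentiating Distribution Regressions with High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Ura and Zhang estimate the conditional density of a continuous treatment by fitting a sparse logistic regression at each threshold and differencing the fits. With $s$ relevant controls among $p\ge n$ and two derivatives in the treatment, their $L_2$ error bound is at best $(s\log p/n)^{1/3}$. This paper determines when that bound can be improved, for densities bounded above and away from zero and an unrestricted covariate distribution. With the approximation error that they allow, the exponent $1/3$ is minimax. Under exact sparsity the minimax exponent is $2/5$. Even then, no linear combination of separate fits at individual thresholds can beat $1/3$, whatever the learner and however many thresholds are used. This barrier arises with a single relevant binary control, and it disappears when differencing precedes variable selection. We obtain both optimal rates, up to constants, for every integer order of smoothness and every profile of sparse approximation errors.

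**Keywords:** Conditional density, Distribution regression, Generalized propensity score, High dimension, Minimax lower bound, Numerical differentiation

**JEL codes:** C14, C21, C55

## 1 Introduction

Weighting methods for a continuous treatment $T$ need its conditional density $f_t(x)$ given the controls $X=x$, known as the generalized propensity score (Hirano and Imbens, 2004). Distribution regression offers a convenient estimate: regress $1\{T\le u\}$ on $X$ for each threshold $u$, and differentiate in $u$. Su, Ura and Zhang (2019, hereafter SUZ) implement this idea with the logistic Lasso. For step size $h$, the proof of their Theorem 3.2 gives an empirical $L_2$ error of order
$$
h^{-1}\sqrt{s\log p/n}+h^2 .
$$
The first term is larger, by a factor $h^{-1/2}$, than kernel smoothing would suggest. In low dimensions this factor is an artifact of the triangle inequality, since the errors at neighboring thresholds nearly cancel. One might expect a finer analysis, or a better learner, to remove it in high dimensions too.

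This paper shows that neither can. We call an estimator *threshold-wise* if it is a linear combination of arbitrary fits, each using the covariates and the indicators at one threshold. We find the optimal rate within this class and the optimal rate among all estimators. The table gives three special cases for $p\ge n$ and a twice differentiable density bounded above and away from zero. Here $\varepsilon_s=s\log(ep/s)/n$.

| Approximation of the conditional CDF | All estimators | Threshold-wise estimators |
|---|---|---|
| Exact with $s$ terms | $\varepsilon_s^{2/5}$ | $\varepsilon_s^{1/3}$ |
| Error $\varepsilon_s^{1/2}$ with $s$ terms, as in SUZ | $\varepsilon_s^{1/3}$ | $\varepsilon_s^{1/3}$ |
| Error $k^{-\xi}$ with $k$ terms, for every $k$ | $(\log p/n)^{2\xi/(5\xi+3)}$ | $(\log p/n)^{2\xi/(6\xi+3)}$ |

Our main contribution is the lower bound in the last column. The usual testing argument cannot deliver it, because the full sample easily separates the hard alternatives. Nor is it enough to show that each fit is inaccurate, because their errors might cancel. We instead view the vector of indicators as a Markov process in the threshold. This lets us bound the change in the characteristic function of any threshold-wise statistic through likelihood ratios at single thresholds.

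The paper relates to two literatures. The first concerns distribution regression and conditional densities. Foresi and Peracchi (1995) and Chernozhukov, Fernández-Val and Melly (2013) develop distribution regression, and Belloni et al. (2017) give the Lasso rates on which SUZ build. Belloni, Chernozhukov and Kato (2019) obtain densities by differencing penalized quantile regressions. In fixed dimension, Cattaneo et al. (2024) attain optimal rates by smoothing an estimated conditional CDF. Bilodeau, Foster and Roy (2023) and Kunkel, Trabs and Gneiting (2026) give minimax theory for conditional laws under logarithmic loss and other scoring rules.

The second concerns lower bounds under sparsity. Klopp and Pensky (2015) study sparse varying coefficient models, and our bound for unrestricted estimators uses standard arguments of that kind. The nearest analogues of our restricted bound are communication bounds for finding one large coordinate in the difference of two vectors (Saks and Sun, 2002; Bar-Yossef et al., 2004) and for distributed sparse estimation (Braverman et al., 2016). Those results limit the number of bits exchanged. We allow any number of real-valued fits from dependent data, and restrict only how they are combined.

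The closest work is SUZ, whose upper bound is the best we know for this model. We are not aware of an earlier lower bound for it. Our faster estimator regresses a kernel of $T$ on $X$, an idea due to Fan, Yao and Tong (1996); see also Izbicki and Lee (2017). To our recollection, an early draft of SUZ penalized such a regression under a sparse linear model for the density itself. Here sparsity is assumed only for the CDF.

Section 2 sets out the model, Section 3 gives the estimators, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

We write $\mathbb P_n$ for the empirical measure, $P_X$ for the law of $X$, and $\|\cdot\|_{\mathbb Q}$ for the $L_2(\mathbb Q)$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. The logistic CDF is $\Lambda$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C,h_0$, and those implicit in $\lesssim$, depend only on $m$ and $L$ below unless stated otherwise.

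## 2 Model and Parameters of Interest

We observe i.i.d. pairs $(T_i,X_i)\in[0,1]\times\mathbb R^p$, $i\le n$. The vector $X$ may collect any basis functions of the raw controls. Fix an integer $m\ge1$ and $L\ge2$, and let $\mathcal T=[1/4,3/4]$ and $\mathcal T^+=[1/8,7/8]$. Except in Section 4.3, we assume $p\ge n$.

**Assumption 1.** For all $t\in[0,1]$ and $x$ in the support of $X$, $1/L\le f_t(x)\le L$ and $|\partial_t^jf_t(x)|\le L$ for $j=1,\dots,m$.

Let $F_t(x)=P(T\le t\mid X=x)$, and let $\mathcal L_k$ be the affine functions of $x$ with at most $k$ nonzero slopes. A *profile* is a sequence $1\ge\rho_1\ge\dots\ge\rho_n\ge0$, which may depend on $n$.

**Assumption 2.** For every $t\in\mathcal T^+$ and $1\le k\le n$, some $\ell\in\mathcal L_k$ satisfies $\|F_t-\Lambda(\ell)\|_{P_X}\le\rho_k$.

Let $\mathcal P(\rho)$ be the set of laws satisfying both assumptions. As in SUZ, the relevant controls may change with $t$. We speak of *sparsity $s$ with tolerance $\bar\rho$* when $\rho_k=1$ for $k<s$ and $\rho_k=\bar\rho$ for $k\ge s$. Exact sparsity is the case $\bar\rho=0$. SUZ take $m=2$ and $\bar\rho\asymp\varepsilon_s^{1/2}$.

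The parameter of interest is $\{f_t:t\in\mathcal T\}$. Throughout, $\mathbb Q$ may be either $P_X$ or $\mathbb P_n$. Our main upper bounds concern $\sup_{t\in\mathcal T}\|\hat f_t-f_t\|_{\mathbb Q}$. Our lower bounds concern the smaller loss
$$
\|\hat f-f\|_\pi=\Big(\int\|\hat f_t-f_t\|_{\mathbb Q}^2\,\pi(dt)\Big)^{1/2},
$$
where $\pi$ is any given probability measure on $\mathcal T$. Pointwise, integrated and uniform errors in $t$ are therefore covered together.

Write $\mathbf X=(X_1,\dots,X_n)$ and $S_u=(1\{T_i\le u\})_{i\le n}$.

**Definition 2.1.** An estimator is *threshold-wise* if
$$
\hat f_t(x)=\int_{[0,1]}g_{t,u}(x;\mathbf X,S_u)\,w_t(du).
$$
Here $w_t$ is a nonrandom signed kernel with $\sup_t|w_t|([0,1])<\infty$. The function $g$ is measurable, and is bounded in $(t,u)$ for each value of its other arguments. Both may depend on $n$, and $g$ may use independent auxiliary randomness.

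The fit at each threshold may be a Lasso, a post-Lasso, a debiased estimator, a posterior mean or a neural network. It need not be consistent. The weights may describe differences of any order, or kernel, spline or local polynomial smoothing. The SUZ estimator with a nonrandom step is one example.

The two rates are determined by the bandwidths
$$
h_*=\min_{1\le k\le n}\Big\{\varepsilon_k^{\frac1{2m+1}}\vee\rho_k^{\frac1{m+1}}\Big\},
\qquad
h_\dagger=\min_{1\le k\le n}\Big\{\varepsilon_k^{\frac1{2m+2}}\vee\rho_k^{\frac1{m+1}}\Big\}.
\tag{2.1}
$$
We show that $h_*^m$ is optimal among all estimators and $h_\dagger^m$ among threshold-wise ones. Substitution in (2.1) gives the table in Section 1.

## 3 Estimation

Let $[\ell]$ denote $\ell$ truncated to $[0,16L^2]$, and define
$$
\mathcal G_k=\{\Lambda(\ell):\ell\in\mathcal L_k\},\qquad
\mathcal H_k=\{\Lambda'(\ell_1)[\ell_2]:\ell_1\in\mathcal L_k,\ \ell_2\in\mathcal L_{(m+1)k}\}.
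$$
The *sparse fit* of a response over either class minimizes the sum of squared residuals over a smallest $\varepsilon_k^{1/2}$-net of that class in $L_2(\mathbb P_n)$. The net is chosen from $\mathbf X$ alone. This fit requires exhaustive search but no condition on the design. We take $m$, $L$ and $\rho$ as known.

### 3.1 Selection before Differencing

Let $h=h_\dagger$, and let $k$ attain its minimum in (2.1). At each $u\in h\mathbb Z\cap\mathcal T^+$, let $\hat F_u$ be the sparse fit of $1\{T\le u\}$ over $\mathcal G_k$. For $t\in[rh,(r+1)h)$, interpolate $\hat F_{rh}(x),\dots,\hat F_{(r+m)h}(x)$ by a polynomial of degree at most $m$. Let $\hat f_t^\dagger(x)$ be its derivative at $t$. This estimator is threshold-wise.

**Theorem 3.1.** *If $p\ge n$ and $h_\dagger\le h_0$, then under every $P\in\mathcal P(\rho)$, with probability at least $1-C/n$,*
$$
\sup_{t\in\mathcal T}\|\hat f_t^\dagger-f_t\|_{\mathbb Q}\le Ch_\dagger^m .
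$$

This is the SUZ argument, extended to general $m$ and $\rho$.

### 3.2 Differencing before Selection

Let $h=h_*$, and let $k$ attain its minimum in (2.1). Take a left-continuous step function $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<m$. For $t\in n^{-1}\mathbb Z\cap\mathcal T$, let $\hat f_t^*$ be the sparse fit over $\mathcal H_k$ of
$$
R_t=h^{-1}K((T-t)/h).
$$
At other $t$, use the nearest grid point.

**Theorem 3.2.** *If $p\ge n$ and $h_*\le h_0$, then under every $P\in\mathcal P(\rho)$, with probability at least $1-C/n$,*
$$
\sup_{t\in\mathcal T}\|\hat f_t^*-f_t\|_{\mathbb Q}\le Ch_*^m .
$$

For $m=2$ the uniform kernel gives $R_t=(1\{T\le t+h\}-1\{T\le t-h\})/(2h)$. The estimator then uses two indicator vectors, just as that of SUZ does. The gain comes from subtracting them before selecting controls.

### 3.3 A Lasso Version

Under exact sparsity and the usual design conditions, a convex program suffices. Fix $t\in\mathcal T$. Let $\tilde F_t$ be a pilot estimate from an independent sample, truncated to $[1/(8L),1-1/(8L)]$. Put $\tilde v=\tilde F_t(1-\tilde F_t)$ and $\bar x=(1,x')'$, and compute
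$$
\hat\gamma\in\arg\min_\gamma\ \mathbb P_n\{R_t-\tilde v(X)\bar X'\gamma\}^2+2\lambda\|\gamma\|_1 .
$$
We use $h=(s\log p/n)^{1/(2m+1)}$ and $\lambda=C\sqrt{\log p/(nh)}$ with $C$ large.

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold with $\rho_s=0$, $p\ge n$ and $h\to0$. Suppose also that, for some fixed $\kappa_0>0$ and with probability approaching one:*

1. *$\max_j\mathbb P_n\bar X_j^2\le L$ and $\max_{i,j}\bar X_{ij}^2\log p\le nh$;*
2. *$\|\bar x'\theta\|_{\mathbb P_n}\ge\kappa_0\|\theta_{\mathcal S}\|$ whenever $|\mathcal S|\le(m+1)s+1$ and $\|\theta_{\mathcal S^c}\|_1\le3\|\theta_{\mathcal S}\|_1$.*

*Then $\|\tilde v\,\bar x'\hat\gamma-f_t\|_{\mathbb P_n}=O_p(h^m+\|\tilde F_t-F_t\|_{P_X})$.*

The second condition is the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009). A pilot error of the usual order $\sqrt{s\log p/n}$ is negligible.

## 4 Lower Bounds

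### 4.1 All Estimators

**Theorem 4.1.** *Suppose $p\ge n$ and $h_*\le h_0$. For every estimator $\hat f$ there is $P\in\mathcal P(\rho)$ with*
$$
P\big(\|\hat f-f\|_\pi\ge ch_*^m\big)\ge1-Ch_*^{3/4}.
$$

We make two remarks. First, with $m=2$, sparsity $s$ and tolerance $\bar\rho$, the minimax rate is $\varepsilon_s^{2/5}\vee\bar\rho^{2/3}$. The rate $\varepsilon_s^{2/5}$ is thus available exactly when $\bar\rho\lesssim\varepsilon_s^{3/5}$. The customary tolerance $\varepsilon_s^{1/2}$ costs nothing for the CDF, but it slows estimation of the density to $\varepsilon_s^{1/3}$.

Second, the example for that tolerance is compatible with the other conditions that SUZ place on $(T,X)$. It is a correctly specified logistic model with $k$ small slopes. Its regressors are orthonormal and bounded by $\sqrt k$, and its approximation bounds hold in the supremum norm. By Bernstein's inequality, its Gram matrix is entrywise within $O_p(\sqrt{k\log p/n})$ of the identity. Their sparse eigenvalue condition then follows from their growth condition (Assumption 2.7). When $p$ is polynomial in $n$ and $s\le n^{1/5}$, we have $k\asymp s\varepsilon_s^{-1/6}$, and that growth condition holds with bandwidth $n^{-1/5}$.

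### 4.2 Threshold-wise Estimators

**Theorem 4.2.** *Suppose $p\ge n$ and $h_\dagger\le h_0$. For any threshold-wise estimators $\hat f^1,\dots,\hat f^M$ there is $P\in\mathcal P(\rho)$ with*
$$
P\Big(\min_{r\le M}\|\hat f^r-f\|_\pi\ge ch_\dagger^m\Big)\ge1-CMh_\dagger^{1/8}.
$$

The theorem has three features worth noting. First, it applies to the best of $o(h_\dagger^{-1/8})$ candidates. It therefore covers any data-driven choice of bandwidth and penalty from a list of that size, even a choice that uses the full sample.

Second, under exact sparsity with $s=1$, the example has independent sign covariates and one relevant covariate at each threshold. For $m=2$, differencing would give the rate $n^{-2/5}$ if the relevant covariates were known. Not knowing them costs unrestricted estimators a logarithmic factor, but it slows threshold-wise estimators to $(\log p/n)^{1/3}$.

Last, some restriction on how fits are combined is necessary, because the vectors $S_u$ jointly determine the sample. Nonlinear steps across thresholds, such as rearrangement or pooling the selected controls, are not covered.

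### 4.3 Fewer Controls than Observations

The next result locates the dimension at which the barrier takes full effect. Let $\mathcal P_1$ consist of the laws in $\mathcal P(\rho)$, with $\rho_1=0$, under which $X$ is uniform on $\{-1,1\}^p$.

**Theorem 4.3.** *Let $p\to\infty$, $p\le n$ and $\mathbb Q=P_X$. For large $n$, every threshold-wise estimator satisfies*
$$
\|\hat f-f\|_\pi\ge c\min\big\{(p/n)^{\frac m{2m+1}},\ n^{-\frac m{2m+2}}\big\}
$$
*with probability at least $1/2$ under some $P\in\mathcal P_1$. Conversely, some threshold-wise estimator satisfies, uniformly over $\mathcal P_1$,*
$$
\|\hat f-f\|_\pi=O_p\Big(\min\big\{(p/n)^{\frac m{2m+1}},\ (\log n/n)^{\frac m{2m+2}}\big\}\Big).
$$

For $m=2$ and $p\le n^{1/6}$, the best threshold-wise rate in this model is thus attained by keeping all $p$ controls. Variable selection cannot improve it.

## 5 Conclusion

Numerical differentiation of a sparse distribution regression is rate optimal in $L_2$ at the approximation tolerance of SUZ. When the tolerance is of smaller order, a faster rate exists, but no threshold-wise estimator attains it. Regressing the differenced indicators does. These results concern the density itself. They do not give lower bounds for treatment effects, and they leave open the optimal rate in the supremum norm over $x$.

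# Appendix

## A Proofs of the Main Results

We use two lemmas, proved in Appendix B. The first is a standard oracle inequality.

**Lemma A.1.** *Let $p\ge n$, $\varepsilon_k\le1$ and $0<h\le1$. Let $R$ be a function of $T$, and put $g_0=E[R\mid X]$. Suppose $|R|\lesssim1/h$, $E[R^2\mid X]\lesssim1/h$ and $|g_0|\lesssim1$. With probability at least $1-Cp^{-2}$, the sparse fit $\hat g$ of $R$ over $\mathcal G\in\{\mathcal G_k,\mathcal H_k\}$ satisfies*
$$
\|\hat g-g_0\|_{\mathbb Q}\lesssim\inf_{g\in\mathcal G}\|g-g_0\|_{P_X}+\sqrt{\varepsilon_k/h}.
$$

The second is the main tool. Let $W=[t_-,t_+]\subset\mathcal T^+$ have length $h$. Let $\delta$ be a $C^1$ function vanishing outside $W$, with $|\delta'|\le a\le1/32$ and $|\delta|\le ah$. Consider $N$ i.i.d. pairs $(T_i,Z_i)$ with $Z_i$ uniform on $\{-1,1\}^d$, and write $\mathbf Z=(Z_{ij})$.

Under $Q_0$, the conditional CDF of $T$ is a continuous function $F^0(t\mid z)$ that equals $t$ on $W$. Under $Q_j$, $1\le j\le d$, it is $F^0(t\mid z)+\delta(t)z_j$. Write $E_j$ for expectation under $Q_j$. Call a real statistic *additive* if it is a finite sum $\sum_rg_r(\mathbf Z,S_{u_r})$ with nonrandom thresholds, or a pointwise limit of such sums.

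**Lemma A.2.** *For an additive statistic $G$, put*
$$
\Delta=\frac1d\sum_{j=1}^dE\Big|E_j[e^{\mathrm iG}\mid\mathbf Z]-E_0[e^{\mathrm iG}\mid\mathbf Z]\Big|,
\qquad \chi=\exp(64Na^2h^2).
$$

1. *If $\chi\le d$, then $\Delta^2\le Ca^2h\,(1+N\sqrt{\chi/d})$.*
2. *If $Na^2h^2\le1$, then $\Delta^2\le Ca^2h\,(1+N/d)$.*

The second moment of the full likelihood ratio has an exponent of order $Na^2h$. The lemma replaces it by $Na^2h^2$, which accounts for the gap between the two rates.

### A.1 Upper Bounds

**Proof of Theorem 3.1.** Apply Lemma A.1, with $h=1$, at each of the at most $n$ thresholds. With probability at least $1-C/n$, all the errors $\|\hat F_u-F_u\|_{\mathbb Q}$ are $O(\rho_k+\varepsilon_k^{1/2})=O(h_\dagger^{m+1})$. The differentiation weights are $O(1/h_\dagger)$. Since $F_t$ has $m+1$ bounded derivatives, differentiating its interpolant adds an error $O(h_\dagger^m)$. ∎

**Proof of Theorem 3.2.** On $\mathcal T^+$ we have $1/(8L)\le F_t\le1-1/(8L)$. Hence $\eta_t=\Lambda^{-1}(F_t)$ and its first $m+1$ derivatives in $t$ are bounded, and
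$$
f_t=\Lambda'(\eta_t)\,\partial_t\eta_t,\qquad0\le\partial_t\eta_t\le16L^2 .
$$
Polynomial interpolation gives numbers $c_0,\dots,c_m$, depending only on $m$, with
$$
\partial_t\eta_t=h^{-1}\sum_{r=0}^mc_r\eta_{t+rh}+O(h^m)
\tag{A.1}
$$
uniformly in $x$ and $t\in\mathcal T$.

Let $\ell_u\in\mathcal L_k$ be the approximation in Assumption 2. Because $\eta_u$ is bounded,
$$
|\ell_u-\eta_u|\wedge1\lesssim|\Lambda(\ell_u)-F_u| .
$$
Put $\ell=h^{-1}\sum_rc_r\ell_{t+rh}\in\mathcal L_{(m+1)k}$. Truncation and (A.1) give
$$
|[\ell]-\partial_t\eta_t|\lesssim h^m+h^{-1}\sum_r\big(|\ell_{t+rh}-\eta_{t+rh}|\wedge1\big).
$$
Also $|\Lambda'(\ell_t)-\Lambda'(\eta_t)|\le|\Lambda(\ell_t)-F_t|$. Therefore $\Lambda'(\ell_t)[\ell]\in\mathcal H_k$ is within $O(h^m+\rho_k/h)$ of $f_t$ in $L_2(P_X)$.

Taylor's theorem gives $|E[R_t\mid X]-f_t|\lesssim h^m$. By Lemma A.1 and a union bound, the error at every grid point is
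$$
O\big(h^m+\rho_k/h+\sqrt{\varepsilon_k/h}\big)=O(h_*^m).
$$
Moving to the nearest grid point adds $O(1/n)$, which is $O(h_*^m)$. ∎

**Proof of Proposition 3.1.** By (A.1), there is $\gamma^0$ with support $\mathcal S$ of size at most $(m+1)s+1$ such that $|\bar X'\gamma^0-\partial_t\eta_t(X)|\lesssim h^m$ almost surely. Hence $r=E[R_t\mid X]-\tilde v\bar X'\gamma^0$ satisfies
$$
\|r\|_{\mathbb P_n}=O_p(h^m+\|\tilde F_t-F_t\|_{P_X}).
$$
Let $e=R_t-E[R_t\mid X]$. Given $\mathbf X$ and the pilot, Bernstein's inequality shows that $\|\mathbb P_ne\tilde v\bar X\|_\infty\le\lambda/2$ with probability approaching one.

Put $\theta=\hat\gamma-\gamma^0$ and $D=\|\tilde v\bar x'\theta\|_{\mathbb P_n}$. On this event, optimality of $\hat\gamma$ implies
$$
D^2\le2D\|r\|_{\mathbb P_n}+3\lambda\|\theta_{\mathcal S}\|_1-\lambda\|\theta_{\mathcal S^c}\|_1 .
$$
Either $D\le2\|r\|_{\mathbb P_n}$, or $\theta$ lies in the cone of condition 2. In the latter case $D\le2\|r\|_{\mathbb P_n}+C\lambda\sqrt s/\kappa_0$, because $\tilde v$ is bounded away from zero. Finally, $\lambda\sqrt s\lesssim h^m$. ∎

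### A.2 The Example

All three lower bounds use one construction, with parameters $k\le p$, $h\le1/8$ and $0<a\le h^m/32$.

*Covariates.* Let $d=\lfloor p/k\rfloor$. Draw a group label $B$ uniformly from $\{1,\dots,k\}$ and, independently, $Z$ uniformly from $\{-1,1\}^d$. The coordinates of $X$ are
$$
X_{bj}=\sqrt k\,1\{B=b\}Z_j,\qquad b\le k,\ j\le d,
$$
together with $p-kd$ further independent signs. We write $z_j$ for $Z_j$ regarded as a function of $x$.

*Windows.* Fix a nonzero smooth $\Psi$ supported in $(0,1)$, with $|\Psi^{(j)}|\le1$ for $0\le j\le m+1$. Put $\psi=\Psi'$ and $c_\psi=\int\psi^2$. Let $t_l=u_0+lh$, and keep the windows $W_l=[t_l,t_l+h)$ that meet $\mathcal T$. They lie in $\mathcal T^+$. Define
$$
\psi_l(t)=\psi((t-t_l)/h),\qquad\pi_l=\int\psi_l^2\,d\pi .
$$
The average of $\sum_l\pi_l$ over $u_0\in[0,h)$ is $c_\psi$. We choose $u_0$ so that $\sum_l\pi_l\ge c_\psi$.

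*Treatment.* A *cell* is a pair $(b,l)$. Give each cell a label $J_{bl}\in\{1,\dots,d\}$. For $x$ in group $b$ and $t\in W_l$, set
$$
F_t(x)=t+ah\,\Psi((t-t_l)/h)\,z_{J_{bl}},
\qquad f_t(x)=1+a\psi_l(t)z_{J_{bl}} .
\tag{A.2}
$$
Outside the windows, set $F_t(x)=t$.

Assumption 1 holds since $a\le h^m/32$. Every function of one sign is affine. So for $t\in W_l$ there are numbers $\alpha_t,\beta_t$ with
$$
\Lambda^{-1}(F_t(x))=\alpha_t+\beta_t\sum_bx_{b,J_{bl}} .
$$
The model is therefore exact with $k$ slopes. The intercept alone approximates $F_t$ within $h^{m+1}$ in the supremum norm. Hence all these laws belong to $\mathcal P(\rho)$ provided that
$$
\rho_j\ge h^{m+1}\quad\text{for }1\le j<k .
\tag{A.3}
$$

*Reduction to one cell.* Let $N_b$ be the number of observations in group $b$, and let $\|\cdot\|_b$ be the $L_2$ norm under $\mathbb Q(\cdot\mid B=b)$. Let $\mathcal E_b$ be the event that
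$$
n/(2k)\le N_b\le2n/k\quad\text{and}\quad\|z_j-z_{j'}\|_b\ge1\ \text{ for all }j\ne j'.
$$
It depends only on $\mathbf X$, and its second requirement is automatic when $\mathbb Q=P_X$. The inequalities of Chebyshev and Hoeffding give
$$
P(\mathcal E_b^c)\le4k/n+d^2e^{-n/(16k)} .
\tag{A.4}
$$

For a cell with $\pi_l>0$ and $x$ in group $b$, define
$$
G_{bl}(x)=\frac1{a\pi_l}\int\psi_l(t)\{\hat f_t(x)-1\}\,\pi(dt),
$$
with value zero if the integral does not exist. The Cauchy–Schwarz inequality gives
$$
\|\hat f-f\|_\pi^2\ge a^2\sum_{b,l}\pi_l\,\mathbb Q(B=b)\,\|G_{bl}-z_{J_{bl}}\|_b^2 .
\tag{A.5}
$$

Fix a cell and the labels of all other cells. Let $P_j$ be the law of the sample when $J_{bl}=j$, and $P_0$ its law when the perturbation in this cell is removed. Put
$$
A_j=\mathcal E_b\cap\{\|G_{bl}-z_j\|_b\le1/4\}.
$$
Suppose that, for every cell and every choice of the other labels,
$$
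P(\mathcal E_b^c)+\frac1d\sum_{j=1}^dP_j(A_j)\le q .
\tag{A.6}
$$

Draw all labels independently and uniformly. Each term on the right of (A.5) is then at least $a^2\pi_l/(32k)$ with probability at least $1-q$. By Markov's inequality, with probability at least $1-2q$ the cells where this fails carry at most half of the total weight $\sum_{b,l}\pi_l/k$. Under this prior, therefore,
$$
\Pr\big(\|\hat f-f\|_\pi\ge a\sqrt{c_\psi}/8\big)\ge1-2q .
\tag{A.7}
$$

*Parameters for Theorems 4.1 and 4.2.* Take $(h,\nu)=(h_*,2m+1)$ and $(h_\dagger,2m+2)$, respectively, and set $a=h^m/32$. Let $k$ be the smallest positive integer with $\varepsilon_k\ge h^\nu$.

For $j<k$ we have $\varepsilon_j<h^\nu$, so (2.1) forces $\rho_j\ge h^{m+1}$. This is (A.3). Moreover, $\varepsilon_1\le h^\nu$, and $\varepsilon_k\le2\varepsilon_{k-1}$ if $k\ge2$. Hence $k/n\le\varepsilon_k\le2h^\nu$. For $h_0$ small, the condition $p\ge n$ and (A.4) now give
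$$
d\ge h^{-\nu}/4,\qquad nh^\nu/k\le\log(ep/k)\le2\log d,\qquad P(\mathcal E_b^c)\lesssim h^\nu .
\tag{A.8}
$$
The last bound uses $\log d\le(n/k)\varepsilon_k$.

### A.3 Lower Bounds

**Proof of Theorem 4.1.** By (A.2) and (A.8),
$$
\int(dP_j/dP_0)^2\,dP_0\le(1+a^2h/k)^n\le d^{1/2}.
$$
The events $A_j$ are disjoint. Two applications of Cauchy–Schwarz give
$$
\frac1d\sum_jP_j(A_j)\le\frac{d^{1/4}}d\sum_jP_0(A_j)^{1/2}\le d^{-1/4}\lesssim h^{3/4}.
$$
Thus (A.6) holds with $q\lesssim h^{3/4}$. Some choice of labels attains at least the average probability in (A.7). ∎

**Proof of Theorem 4.2.** Consider one threshold-wise estimator and one cell. Condition on all group labels, the extra signs, the observations outside group $b$, and any auxiliary randomness. These have the same law under $P_0,\dots,P_d$. The remaining $N=N_b$ observations follow the model of Lemma A.2, with $\delta(t)=ah\Psi((t-t_l)/h)$.

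We regard $G_{bl}$ as a vector in a finite-dimensional Euclidean space with norm $\|\cdot\|_b$. When $\mathbb Q=\mathbb P_n$, its coordinates are its values at the $N$ observations, divided by $\sqrt N$.

Every linear functional of $G_{bl}$ is additive. To see this, replace $S_u$ in Definition 2.1 by $S_{\lceil ru\rceil/r}$, which produces a finite sum over thresholds. As $r\to\infty$, this sum converges for every sample, by right continuity of $u\mapsto S_u$ and bounded convergence.

Let $\bar\Delta$ bound the quantity $\Delta$ of Lemma A.2 over all additive statistics and all $N\le2n/k$. For $\tau>0$ and $\omega\sim\mathcal N(0,2\tau I)$,
$$
e^{-\tau\|G_{bl}-z_j\|_b^2}=E_\omega\big[e^{\mathrm i\langle\omega,G_{bl}\rangle}e^{-\mathrm i\langle\omega,z_j\rangle}\big].
$$
The second factor has modulus one. Both it and $\mathcal E_b$ are determined by $\mathbf Z$ and the conditioning variables. Applying the lemma for each $\omega$ gives
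$$
\frac1d\sum_jE_j\big[1_{\mathcal E_b}e^{-\tau\|G_{bl}-z_j\|_b^2}\big]
\le\bar\Delta+E_0\Big[\frac{1_{\mathcal E_b}}d\sum_je^{-\tau\|G_{bl}-z_j\|_b^2}\Big].
$$

On $\mathcal E_b$, at most one $z_j$ is at distance less than $1/2$ from $G_{bl}$. So the last expectation is at most $1/d+e^{-\tau/4}$. After the conditioning is removed, the left side is at least $e^{-\tau/16}d^{-1}\sum_jP_j(A_j)$. Choosing $e^{-\tau/4}=\bar\Delta+1/d$ yields
$$
\frac1d\sum_jP_j(A_j)\le2(\bar\Delta+1/d)^{3/4}.
\tag{A.9}
$$
If $\bar\Delta+1/d\ge1$, this bound is trivial.

By (A.8) with $\nu=2m+2$, we have $Na^2h^2\le(\log d)/256$. Hence $\chi\le d^{1/4}$. Also $d\ge h^{-4}/4$. Part 1 of Lemma A.2 therefore allows
$$
\bar\Delta^2\lesssim h^{2m+1}+h^{-1}d^{-3/8}\log d\lesssim h^3+h^{-1}d^{-1/3}\lesssim h^{1/3}.
$$
Thus (A.6) holds with $q\lesssim h^{1/8}$. The prior does not depend on the estimator, so (A.7) and a union bound over the $M$ estimators complete the proof. ∎

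**Proof of Theorem 4.3.** Use the example with $k=1$, $d=p$,
$$
h=\min\{(p/n)^{1/(2m+1)},\,n^{-1/(2m+2)}\},
$$
and $a=c_1h^m$, where $c_1\le1/32$. Its laws lie in $\mathcal P_1$, and $\mathcal E_1$ always holds. Since $na^2h^2\le1$ and $na^2h\le c_1^2p$, part 2 of Lemma A.2 allows $\bar\Delta\le Cc_1$. For $c_1$ small and $p$ large, (A.9) gives (A.6) with $q=1/4$. The lower bound follows from (A.7).

For the upper bound, pad $X$ with zeros to dimension $n$. Theorem 3.1 then gives the rate $(\log n/n)^{m/(2m+2)}$. If the other rate is smaller, take $h=(p/n)^{1/(2m+1)}$ and
$$
\hat f_t(x)=\mathbb P_n[R_t(1+X'x)].
$$
This estimator is threshold-wise because $K$ is a step function. Each $F_u$, $u\in\mathcal T^+$, depends on at most one sign and so is affine in $x$. Hence $E\hat f_t(x)=E[R_t\mid X=x]$. Orthonormality gives
$$
E\|\hat f_t-f_t\|_{P_X}^2\lesssim h^{2m}+p/(nh).
$$
Integrate against $\pi$ and apply Markov's inequality. ∎

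## B Proofs of the Lemmas

**Proof of Lemma A.1.** Affine functions on a fixed support of size $k'\ge1$, composed with a fixed bounded monotone map, form a VC-subgraph class of index $O(k')$. For $0<\eta\le1$, its $L_2$ covering numbers at radius $\eta$ are at most $(C/\eta)^{Ck'}$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

Now count supports, use $\Lambda'=\Lambda(1-\Lambda)$, and note that $\varepsilon_k\ge k/p$. It follows that both classes have $\varepsilon_k^{1/2}$-nets of size at most $\exp(Cn\varepsilon_k)$ under every probability measure. Note also that $n\varepsilon_k\ge\log p$.

Fix a nonrandom $g^*\in\mathcal G$ that attains the infimum up to $\varepsilon_k^{1/2}$. Let $g^\circ$ be its nearest point in the empirical net, and put $e=R-g_0$. Given $\mathbf X$, Bernstein's inequality and a union bound show that, with probability at least $1-p^{-2}$, every $g$ in the net satisfies
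$$
|\mathbb P_ne(g-g^\circ)|\lesssim\|g-g^\circ\|_{\mathbb P_n}\sqrt{\varepsilon_k/h}+\varepsilon_k/h .
$$
By the definition of $\hat g$,
$$
\|\hat g-g_0\|_{\mathbb P_n}^2\le\|g^\circ-g_0\|_{\mathbb P_n}^2+2\mathbb P_ne(\hat g-g^\circ).
$$
Together these give $\|\hat g-g_0\|_{\mathbb P_n}\lesssim\|g^*-g_0\|_{\mathbb P_n}+\sqrt{\varepsilon_k/h}$. Bernstein's inequality also gives $\|g^*-g_0\|_{\mathbb P_n}\lesssim\|g^*-g_0\|_{P_X}+\varepsilon_k^{1/2}$ with probability at least $1-p^{-2}$. This proves the claim for $\mathbb Q=\mathbb P_n$.

For $\mathbb Q=P_X$ we use Theorem 11.2 of Györfi et al. (2002). If a class is bounded by $C_0$ and its $L_2$ covering numbers at radius $\sqrt2\eta/24$ are at most $H$ under every empirical measure, then
$$
P\big(\|g\|_{P_X}>2\|g\|_{\mathbb P_n}+\eta\text{ for some }g\text{ in the class}\big)\le3H\exp\{-n\eta^2/(288C_0^2)\}.
$$
Apply this to $\mathcal G-g_0$, with $\eta$ a large multiple of $\varepsilon_k^{1/2}$. ∎

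**Proof of Lemma A.2.** By bounded convergence, it suffices to treat a finite sum $G=\sum_rg_r(\mathbf Z,S_{u_r})$.

*Step 1: a martingale.* Condition on $\mathbf Z$. Since the $T_i$ are independent, $S_t$ is a Markov chain on $\{0,1\}^N$ under each law. On $W$, each zero coordinate switches to one at rate $1/(1-t)$ under $Q_0$. Under $Q_j$, the rate of coordinate $i$ changes by
$$
\kappa_{ij}(t)=(1-S_{t,i})\,\frac{\{(1-t)\delta'(t)+\delta(t)\}Z_{ij}}{(1-t)\{1-t-\delta(t)Z_{ij}\}},
\qquad|\kappa_{ij}(t)|\le Ca .
\tag{B.1}
$$
Write $\kappa_j=(\kappa_{ij}(t))_{i\le N}$, and define
$$
\Phi_t=\exp\Big(\mathrm i\sum_{u_r\le t}g_r\Big),\qquad
V_t(\sigma)=E_0\Big[\exp\Big(\mathrm i\sum_{u_r>t}g_r\Big)\,\Big|\,S_t=\sigma,\mathbf Z\Big].
$$
Let $y_{t,i}$ be the change in $V_t(S_t)$ when coordinate $i$ of $S_t$ is set to one. The vector $y_t\in\mathbb C^N$ is a function of $(t,\mathbf Z,S_t)$ only.

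By the Markov property, $\mathcal M_t=\Phi_tV_t(S_t)$ is the $Q_0$-conditional expectation of $e^{\mathrm iG}$ given $\mathbf Z$ and the path up to $t$. Almost surely it does not jump at any $u_r$, where a factor merely passes from $V$ to $\Phi$. On $W$, the backward equation gives it the derivative $-\Phi_t(1-t)^{-1}\sum_iy_{t,i}$ between switches. A switch of coordinate $i$ moves it by $\Phi_ty_{t-,i}$.

The laws $Q_j$ and $Q_0$ agree up to $t_-$ and have the same transitions after $t_+$. Dynkin's formula therefore gives
$$
E_j[e^{\mathrm iG}\mid\mathbf Z]-E_0[e^{\mathrm iG}\mid\mathbf Z]
=E_j[\mathcal M_{t_+}-\mathcal M_{t_-}\mid\mathbf Z]
=\int_WE_j[\Phi_t\,\kappa_j'y_t\mid\mathbf Z]\,dt .
\tag{B.2}
$$
Under $Q_0$, $\mathcal M$ is a martingale bounded by one. Since $|\Phi_t|=1$, its expected quadratic variation over $W$ satisfies
$$
\int_W\frac{E_0[\|y_t\|^2\mid\mathbf Z]}{1-t}\,dt
=E_0\big[|\mathcal M_{t_+}|^2-|\mathcal M_{t_-}|^2\,\big|\,\mathbf Z\big]\le1 .
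\tag{B.3}
$$

*Step 2: change of measure at one threshold.* Taking absolute values in (B.2) removes $\Phi_t$, the only factor that depends on the past. What remains is a function of $(\mathbf Z,S_t)$. The likelihood ratio of this pair is
$$
D_j=\prod_{i=1}^N(1+\vartheta_iZ_{ij}),\qquad
\vartheta_i=\delta(t)\frac{S_{t,i}-t}{t(1-t)},\qquad|\vartheta_i|\le8ah .
$$
Consequently,
$$
\Delta\le\int_WE_0\Big[\frac1d\sum_jD_j|\kappa_j'y_t|\Big]dt .
\tag{B.4}
$$
For fixed $t\in W$, under $Q_0$ the coordinates of $S_t$ are i.i.d. Bernoulli$(t)$ and independent of $\mathbf Z$. Hence $E_0[D_j\mid S_t]=1$, and both $E_0[D_j^2\mid S_t]$ and $E_0[D_j^2\mid\mathbf Z]$ are at most $\chi$.

*Step 3: proof of part 1.* Put $\bar D=d^{-1}\sum_jD_j$ and $\Sigma=d^{-1}\sum_jD_j\kappa_j\kappa_j'$. Then
$$
\frac1d\sum_jD_j|\kappa_j'y_t|\le(\bar D\|\Sigma\|)^{1/2}\|y_t\| .
$$
By (B.3), (B.4) and Cauchy–Schwarz,
$$
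\Delta^2\le\int_WE_0[\bar D\|\Sigma\|]\,dt .
\tag{B.5}
$$

Given $S_t$, the pairs $(D_j,\kappa_j)$ are i.i.d. across $j$. Thus $E_0\bar D^2\le1+\chi/d\le2$. Next, (B.1) gives
$$
(1+\vartheta_iZ_{ij})\kappa_{ij}
=(1-S_{t,i})\frac{(1-t)\delta'(t)+\delta(t)}{(1-t)^2}Z_{ij},
$$
which has mean zero given $S_t$. By independence across $i$, the matrix $E_0[\Sigma\mid S_t]$ is diagonal, with entries at most $Ca^2$. Independence across $j$ gives the Frobenius norm bound
$$
E_0\big\|\Sigma-E_0[\Sigma\mid S_t]\big\|_F^2\le d^{-1}E_0[D_1^2\|\kappa_1\|^4]\le Ca^4N^2\chi/d .
$$
Hence $E_0[\bar D\|\Sigma\|]\le Ca^2(1+N\sqrt{\chi/d})$. Insert this in (B.5).

*Step 4: proof of part 2.* For $z=\pm1$,
$$
\frac z{1-t-\delta z}=\frac{(1-t)z+\delta}{(1-t)^2-\delta^2}.
$$
The matrix $(\kappa_{ij})$ thus has operator norm at most
$$
Ca\big(\|\mathbf Z\|+ah\sqrt{Nd}\big)\le Ca\big(\|\mathbf Z\|+\sqrt d\big).
$$
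Apply Cauchy–Schwarz in (B.4) conditionally on $\mathbf Z$, and use (B.3). This gives
$$
\Delta\le Ca\sqrt{h\chi/d}\,\big(E\|\mathbf Z\|+\sqrt d\big).
$$
Here $\chi\le e^{64}$. A matrix of independent signs satisfies $E\|\mathbf Z\|\le C(\sqrt N+\sqrt d)$ (Vershynin, 2018, Theorem 4.4.5), which proves the claim. ∎
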